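# Limits of Marginal Posteriors for Choquet Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex, weakly compact sets of finite measures on a Polish space are limits of sets of unnormalized marginal posteriors, when the prior class is given by a 2-alternating Choquet capacity and a nuisance parameter is allowed. A set is such a limit if and only if its upper integrals can be represented by the upper and lower probabilities of subgraphs under one 2-alternating capacity. Every limit occurs almost surely, for a suitably chosen prior class, when the data are normal and their mean is a nuisance parameter with true value zero. If the set is closed under taking the maximum and minimum with a fixed measure, the criterion reduces to lattice submodularity of the upper integral. An example on three points shows that, in general, submodularity is necessary but not sufficient.

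*AMS subject classifications.* Primary 62F15; secondary 62F35, 28A12.

*Key words and phrases.* Choquet capacities, marginal posteriors, robust Bayesian inference, submodular functionals.

## 1. Introduction

Many classes of priors used in robust Bayesian inference consist of all probability measures dominated by a 2-alternating Choquet capacity. Wasserman and Kadane (1990) found exact bounds on the posterior probability of an event for such a class. They also showed that the posteriors need not form a class of the same kind, since the bounds may fail to determine the set of posteriors. Thus Bayes' theorem leads out of the theory of capacities. This paper determines where it leads, when nuisance parameters and limits are allowed.

Theorem 1 characterizes the convex, weakly compact limits of sets of unnormalized marginal posteriors. It also shows that one elementary model produces all of them, with a prior class chosen for the limit and for the true value of the nuisance parameter. Theorem 2 concerns sets that have a center, such as intervals of measures and divergence balls of finite measures. For these sets, the only condition is

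$$H(f\vee g)+H(f\wedge g)\le H(f)+H(g), \tag{1}$$

where $H$ is the upper integral. Inequality (1) is the 2-alternating condition with functions in place of events. Its necessity follows from a familiar property of the Choquet integral; the new part is its sufficiency. For sets without a center, Example 1 shows that posteriors of capacities obey further restrictions.

Earlier work has mostly asked which properties survive updating. Sundberg and Wagner (1992) treat the order of a capacity under conditioning, and Jaffray (1992) studies when conditional bounds for a belief function determine the conditional class. Chrisman (1995) uses unnormalized bounds to condition repeatedly on events. Wasserman (1992) studies the invariance of density ratio classes under updating and marginalization. Caprio, Sale, Hüllermeier and Lee (2023) extend the Wasserman–Kadane bound to uncertain likelihoods. Homogeneous functionals satisfying (1) go back to Choquet (1953, Section 54); see König (2003) and Marinacci and Montrucchio (2008). Their polyhedral counterparts appear in Fujishige, Makino, Takabatake and Kashiwabara (2004). We know of no earlier characterization of the sets that posteriors of 2-alternating capacities can approach.

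The theorems and their proofs are in Section 2. Section 3 gives examples, and Section 4 discusses the scope of the results.

## 2. Main results

All spaces are Polish and all sets and functions are Borel. We write $\mu(f)=\int f\,d\mu$. For a nonempty set $\mathscr P$ of probability measures, put

$$\overline P(A)=\sup_{P\in\mathscr P}P(A),\qquad \underline P(A)=1-\overline P(A^c),\qquad \overline E(X)=\sup_{P\in\mathscr P}P(X).$$

A set function $u$ is *2-alternating* if $u(A\cup B)+u(A\cap B)\le u(A)+u(B)$. The set $\mathscr P$ is *m-closed* if it contains every probability measure $P\le\overline P$. We call $\mathscr P$ a *capacity class* if it is weakly compact and m-closed and $\overline P$ is 2-alternating.

Let $\theta\in\Theta$ be the parameter of interest and let $\lambda\in\Lambda$ be a nuisance parameter. Given a capacity class on $\Theta\times\Lambda$ and a bounded likelihood $L\ge0$ with $\overline E(L)>0$, define the *posterior functional*

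$$H_{\mathscr P,L}(f)=\overline E(Lf)/\overline E(L)$$

for bounded functions $f$ of $\theta$. Up to a common constant, this is the upper integral of the unnormalized marginal posteriors $A\mapsto P(LI_{A\times\Lambda})$, $P\in\mathscr P$. Normalized posteriors are treated in Corollary 2.

A *body* is a nonempty, convex, weakly compact set $\mathscr M\ne\{0\}$ of finite nonnegative measures on $\Theta$. Its upper integral is $H(f)=\sup_{\mu\in\mathscr M}\mu(f)$. For $f\ge0$ we also write

$$U(f)=H(f),\qquad V(f)=-H(-f)=\inf_{\mu\in\mathscr M}\mu(f).$$

We say that $H$ is *submodular* if (1) holds for all bounded $f$ and $g$. Taking $g=0$ in (1) and using subadditivity then gives

$$H(f)=U(f^+)-V(f^-). \tag{2}$$

A body with $U(1)=1$ is *attainable* if some net of posterior functionals converges to $H$ at every bounded continuous $f$. The nuisance space, prior class and likelihood may all vary along the net. A general body is attainable if $\mathscr M/U(1)$ is.

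Finally, let $\Omega=\Theta\times[0,1]$. For $f:\Theta\to[0,1]$, the *subgraph* of $f$ is

$$S(f)=\{(\theta,r)\in\Omega;\ r<f(\theta)\}.$$

**Theorem 1.** *For a body with $U(1)=1$, the following are equivalent.*

(i) *The body is attainable.*

(ii) *There is a capacity class on $\Omega$ such that*

$$H(f)=\overline P(S(f^+))-\underline P(S(f^-))\qquad\text{whenever } |f|\le1.$$

(iii) *There is a capacity class $\mathscr P$ of priors for $(\theta,\lambda)\in\Theta\times[0,1]$ with the following property. If $L_n$ is the likelihood of $n$ independent $N(\lambda,1)$ observations, then, almost surely under $\lambda=0$,*

$$\sup_{|f|\le1}|H_{\mathscr P,L_n}(f)-H(f)|=O(n^{-1/6}).$$

*Each of these statements implies that $H$ is submodular.*

Call a finite measure $m$ a *center* of $\mathscr M$ if $\mu\vee m$ and $\mu\wedge m$ belong to $\mathscr M$ for every $\mu\in\mathscr M$.

**Theorem 2.** *A body that has a center is attainable if and only if $H$ is submodular.*

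The proofs use four lemmas, of which the first two are known. For Lemma 1, see Huber and Strassen (1973) and Buja (1984). It follows from Lemma 4 of Wasserman and Kadane (1990) by adding a constant. For Lemma 2, see Denneberg (1994, Chapter 10).

**Lemma 1.** *For a capacity class and a bounded function $X$,*

$$\overline E(X)=\int_0^\infty\big[\overline P(X>t)-\underline P(X<-t)\big]\,dt.$$

By a *precapacity* we mean a monotone, 2-alternating function $u$ on the Borel sets of $\Omega$ with $u(\varnothing)=0$ and $u(\Omega)=1$. No continuity is assumed.

**Lemma 2.** *If $u$ is a precapacity and $A\subset B$, there is a finitely additive probability $Q\le u$ with $Q(A)=u(A)$ and $Q(B)=u(B)$.*

We also use two standard facts.

(F1) If bounded continuous functions $f_n$ decrease to a bounded $g$, then $H(f_n)\downarrow H(g)$. Likewise, the upper probability of a weakly compact class is continuous along decreasing sequences of closed sets. Both assertions follow from compactness.

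(F2) Given a finite measure $\mu$, a bounded function can be approximated in $L^1(\mu)$ from below by upper semicontinuous functions, and from above by lower semicontinuous functions, having the same bounds.

Fix $\theta_*\in\Theta$ and write $*=(\theta_*,1)$. This point lies in no subgraph.

**Lemma 3.** *Let $\mathscr M$ be a body with $U(1)=1$. Suppose a precapacity $u$ satisfies*

$$u(S(f))=U(f),\qquad u(S(f)^c)=1-V(f) \tag{3}$$

*for every continuous $f:\Theta\to[0,1]$. Then there is a capacity class on $\Omega$ whose upper probability satisfies (3) for every Borel $f:\Theta\to[0,1]$.*

**Proof.** Replace $u$ by its image under the map that sends $\Theta\times\{1\}$ to $*$ and fixes all other points. This preserves (3). Define

$$\mathscr P=\{P;\ P(G)\le u(G)\text{ for every open }G\}.$$

This set is weakly closed and m-closed.

*Compactness.* Given $\varepsilon>0$, Prokhorov's theorem gives a compact $K\ni\theta_*$ with $U(I_{K^c})\le\varepsilon$. Let $d$ be a metric for $\Theta$. Applying (3) to $1\wedge(d(\theta,K)/\delta)$ gives

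$$u\{(\theta,r);\ d(\theta,K)\ge\delta\}\le\varepsilon\qquad(\delta>0). \tag{4}$$

Hence $P(K^c\times[0,1])\le\varepsilon$ for all $P\in\mathscr P$, and $\mathscr P$ is weakly compact.

*The 2-alternating property.* Given $A\subset B$, take $Q$ from Lemma 2. Let $\phi_n\downarrow0$ be bounded continuous functions on $\Omega$. By Dini's theorem, some $\phi_n$ is less than $\varepsilon$ on $K\times[0,1]$, and hence on a $\delta$-neighborhood of that set. By (4), $Q(\phi_n)\le\varepsilon+\varepsilon\sup\phi_1$. Thus $Q(\phi_n)\downarrow0$, and the Daniell–Stone theorem gives a probability measure $P$ that agrees with $Q$ on bounded continuous functions.

We have $P\le Q$ on open sets and $P\ge Q$ on closed sets. Therefore

$$P\in\mathscr P,\qquad P(\operatorname{cl}A)\ge u(A),\qquad P(\operatorname{cl}B)\ge u(B). \tag{5}$$

In particular, $\mathscr P$ is nonempty, $\overline P\le u$ on open sets, and $\overline P\ge u$ on closed sets.

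Let $C_1\subset C_2$ be compact. Apply (5) to their open $\delta$-neighborhoods and take a weak limit point as $\delta\downarrow0$. This yields $P\in\mathscr P$ with $P(C_i)=\overline P(C_i)$ for $i=1,2$. For arbitrary $A$ and $B$, if $C_1\subset A\cap B$ and $C_2\subset A\cup B$, then

$$\overline P(C_1)+\overline P(C_2)\le P(A)+P(B)\le\overline P(A)+\overline P(B).$$

Since $\overline P$ is inner regular, it is 2-alternating.

*The first equation in (3).* Let $C\subset S(f)$ be compact. Put $g(\theta)=\max\{r;(\theta,r)\in C\}$, with value $0$ for an empty section. Then $g$ is upper semicontinuous, $g\le f$ and $g<1$. Choose continuous $f_n\downarrow g$ with $g<f_n\le1$. The open set $S(f_n)$ contains $C$, so

$$\overline P(C)\le U(f_n)\downarrow U(g)\le U(f).$$

Hence $\overline P(S(f))\le U(f)$.

Conversely, let $g$ be upper semicontinuous with $0\le g\le f$, and let $0<a<1$. Choose continuous $f_n\downarrow ag$ with $f_n\le1$. Each closed set $\{r\le f_n\}$ has upper probability at least $U(f_n)\ge aU(g)$. By (F1), so does $\{r\le ag\}$. This set lies in $S(f)\cup\{r=0\}$, and $\overline P(r=0)\le u(S(\delta))=\delta$ for every $\delta\in(0,1)$. Thus $\overline P(S(f))\ge aU(g)$. Now let $a\uparrow 1$ and use (F2).

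*The second equation in (3).* Let $C\subset S(f)^c$ be compact. Put $g(\theta)=\min\{r;(\theta,r)\in C\}$, with value $1$ for an empty section. Then $g$ is lower semicontinuous and $g\ge f$. Choose continuous $0\le f_n\uparrow g$. The open set $\{r>f_n-1/n\}$ contains $C$ and lies in $S((f_n-1/n)^+)^c$. By (F1),

$$\overline P(C)\le1-V((f_n-1/n)^+)\downarrow1-V(g)\le1-V(f).$$

Conversely, let $g$ be any lower semicontinuous function with $f\le g\le1$, and choose continuous $0\le f_n\uparrow g$. The closed sets $S(f_n)^c$ decrease to $S(g)^c\subset S(f)^c$. Each has upper probability at least $1-V(f_n)\ge1-V(g)$. Apply (F1) and (F2). □

The next lemma turns upper probabilities of subgraphs into upper expectations. It is an averaging argument of Følner type for the group of scale changes. The relative error is small when the mass of the likelihood is spread smoothly over many orders of magnitude.

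**Lemma 4.** *Suppose (ii) of Theorem 1 holds. Let $\ell:[0,1]\to[0,\infty)$ be nonincreasing and right continuous, with $\ell(1)=0$. Define $D(t)$ by $\{\ell>t\}=[0,D(t))$, and put $\kappa(t)=tD(t)$. Then, for $|f|\le1$,*

$$\left|\overline E\big(\ell(r)f(\theta)\big)-H(f)\int_0^1\ell(r)\,dr\right|\le\operatorname{Var}(\kappa),$$

*where $\operatorname{Var}(\kappa)$ is the total variation of $\kappa$ on $(0,\infty)$.*

**Proof.** Put $f_t=\operatorname{sign}(f)D(t/|f|)$, with $f_t=0$ where $f=0$. Then $\{\ell f>t\}=S(f_t^+)$ and $\{\ell f<-t\}=S(f_t^-)$. By Lemma 1, (ii) and homogeneity,

$$\overline E(\ell f)=\int_0^\infty H(f_t)\,dt,\qquad H(f)\int_0^1\ell(r)\,dr=\int_0^\infty H(D(t)f)\,dt.$$

Since $U(1)=1$, the functional $H$ has Lipschitz constant $1$ in the supremum norm. For $0<a\le1$,

$$|D(t/a)-aD(t)|=\frac at\,|\kappa(t/a)-\kappa(t)|\le\int_{(t,\infty)}\frac{|d\kappa|(s)}s,$$

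because $a/t\le1/s$ when $s\le t/a$. The last integral therefore bounds $|H(f_t)-H(D(t)f)|$. Its integral over $t>0$ is $\operatorname{Var}(\kappa)$, by Fubini's theorem. □

**Proof of Theorem 1.** Lemma 1 and the 2-alternating property show that $\overline E$ satisfies (1). Multiplication by $L\ge0$ preserves maxima and minima. Hence every posterior functional is submodular. It follows that (iii) implies submodularity of $H$. Clearly (iii) also implies (i).

*(i) implies (ii).* First consider a single posterior functional. Scale $L$ so that $\overline E(L)=1$, and put $b=\sup L$. For $t>0$, define $\tau_t:\Theta\times\Lambda\to\Omega$ by

$$\tau_t(\theta,\lambda)=\begin{cases}(\theta,\ t/L(\theta,\lambda)),&L(\theta,\lambda)>t,\\ *,&\text{otherwise}.\end{cases}$$

Set

$$u(A)=\int_0^b\overline P(\tau_t^{-1}A)\,dt-(b-1)I_A(*).$$

The map $(P,t)\mapsto P(\tau_t^{-1}A)$ is Borel. The integrand therefore has analytic upper level sets and is Lebesgue measurable.

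The function $u$ is 2-alternating, with $u(\varnothing)=0$ and $u(\Omega)=1$. By Lemma 1, $u(\Omega\setminus\{*\})=\overline E(L)=1$. It is monotone on the sets that contain $*$, and on the sets that do not. If $*\notin A$, the 2-alternating property gives

$$u(A\cup\{*\})-u(A)\ge u(\Omega)-u(\Omega\setminus\{*\})=0.$$

Thus $u$ is a precapacity. Since $\tau_t^{-1}S(f)=\{Lf>t\}$ for $0\le f\le1$, Lemma 1 gives

$$u(S(f))=H_{\mathscr P,L}(f),\qquad u(S(f)^c)=1+H_{\mathscr P,L}(-f).$$

Now make this construction along the net in (i). By Tychonoff's theorem, a subnet of the precapacities converges on every Borel set. The limit satisfies the hypotheses of Lemma 3. We obtain a capacity class with $\overline P(S(f))=U(f)$ and $\underline P(S(f))=V(f)$ for all $0\le f\le1$.

It remains to prove (2). This holds for continuous $f$ by passage to the limit, and the inequality $\le$ always holds. If $g$ is bounded and upper semicontinuous, take continuous $f_n\downarrow g$. Then (F1) gives

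$$H(g)=\lim\,[U(f_n^+)-V(f_n^-)]\ge U(g^+)-V(g^-).$$

For general $f$ and $\mu,\nu\in\mathscr M$, use (F2) to choose such a $g\le f$ with $(\mu+\nu)(f-g)<\varepsilon$. Then

$$H(f)\ge H(g)\ge\mu(f^+)-\nu(f^-)-\varepsilon.$$

This proves (2), and hence (ii).

*(ii) implies (iii).* Let $w(\lambda)=\exp(1-1/\lambda)$, with $w(0)=0$. This is a homeomorphism of $[0,1]$. As the prior class, take the class in (ii), reparametrized by $r=w(\lambda)$.

Let $y=y_n$ be the sample mean. We may take $L_n(\lambda)=\exp\{-n(\lambda-y)^2/2\}$. Almost surely under $\lambda=0$, we have $|y|\le n^{-2/5}$ for all large $n$. Fix such a sample path and let $n$ be large. Define

$$\ell(r)=L_n\big(w^{-1}(r)\vee y^+\big)\quad(r<1),\qquad\ell(1)=0.$$

Then $\ell$ satisfies the hypotheses of Lemma 4, and $|L_n-\ell|\le I_{\{r<w(y^+)\}}+L_n(1)$. By (ii), $\overline P(r<a)=a$ for $a\in[0,1]$. Consequently, for $|f|\le1$,

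$$|\overline E(L_nf)-\overline E(\ell f)|\le\exp(1-n^{2/5})+\exp(-n/8). \tag{6}$$

The function

$$\psi(\lambda)=\log\{L_n(\lambda)w(\lambda)\}=1-1/\lambda-n(\lambda-y)^2/2$$

is concave. Its maximizer $\lambda_n$ solves $n\lambda^2(\lambda-y)=1$. Hence $\lambda_n\sim n^{-1/3}$ and $y^+<\lambda_n<1$. Put $k_n=e^{\psi(\lambda_n)}$. Since $\log k_n\sim-\frac32n^{1/3}$, the right side of (6) is $o(k_n)$.

The function $\kappa$ of Lemma 4 equals $t$ for $t<L_n(1)$. It equals $e^{\psi(\lambda)}$ at $t=L_n(\lambda)$ when $y^+<\lambda\le1$, and it vanishes for $t\ge L_n(y^+)$. Thus it rises to $k_n$ and then falls to $0$, so $\operatorname{Var}(\kappa)=2k_n$.

On the interval $J=[\lambda_n,\lambda_n+n^{-1/2}]$ we have $\psi''=-2\lambda^{-3}-n\ge-4n$, so $\psi\ge\psi(\lambda_n)-2$ there. Also $\lambda\le2n^{-1/3}$ on $J$. Therefore

$$Z_n:=\int_0^1\ell(r)\,dr\ge\int_Je^{\psi(\lambda)}\lambda^{-2}\,d\lambda\ge\frac{k_nn^{1/6}}{4e^2}.$$

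Lemma 4 and (6) now give

$$\sup_{|f|\le1}\big|\overline E(L_nf)/Z_n-H(f)\big|\le3k_n/Z_n=O(n^{-1/6}).$$

Taking $f=1$ shows that $\overline E(L_n)/Z_n=1+O(n^{-1/6})$, and (iii) follows. □

**Proof of Theorem 2.** Necessity is contained in Theorem 1. Suppose that $H$ is submodular, that $U(1)=1$, and that $m$ is a center. For $f\ge0$, the definition of a center gives

$$U_0(f):=U(f)-m(f)=\sup_{\mu\in\mathscr M}(\mu-m)^+(f),$$

$$V_0(f):=m(f)-V(f)=\sup_{\mu\in\mathscr M}(m-\mu)^+(f).$$

Both functionals are monotone and submodular. Since $(m-\mu)^+\le m$, we also have

$$V_0(f)\le V_0(g)+m((f-g)^+). \tag{7}$$

Let $\Omega_0=\Theta\times[0,1)$, and let $\pi$ be the product of $m$ and Lebesgue measure. For $A\subset\Omega_0$, define

$$\alpha(A)=\inf\{U_0(g);\ A\subset S(g)\},\qquad \beta(A)=\inf_g\{V_0(g)+\pi(A\setminus S(g))\},$$

where $g$ ranges over functions from $\Theta$ to $[0,1]$. Both set functions are monotone and vanish at $\varnothing$.

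They are also 2-alternating. Given trial functions $g$ for $A$ and $g'$ for $B$, use $g\vee g'$ for $A\cup B$ and $g\wedge g'$ for $A\cap B$. For $\beta$, use in addition the pointwise inequality

$$I_{(A\cup B)\setminus(S\cup S')}+I_{(A\cap B)\setminus(S\cap S')}\le I_{A\setminus S}+I_{B\setminus S'},$$

with $S=S(g)$ and $S'=S(g')$.

Monotonicity of $U_0$ gives $\alpha(S(f))=U_0(f)$, and (7) gives $\beta(S(f))=V_0(f)$. Directly from its definition,

$$\beta(B)\le\beta(A)+\pi(B\setminus A). \tag{8}$$

For $A\subset\Omega$, write $A_0=A\cap\Omega_0$ and set

$$u(A)=\begin{cases}\pi(A_0)+\alpha(A_0),&*\notin A,\\ \pi(A_0)+U_0(1)+\beta(\Omega_0\setminus A_0),&*\in A.\end{cases}$$

Each line is a 2-alternating function of $A_0$. Each is monotone, the second by (8). The second line minus the first is

$$U_0(1)-\alpha(A_0)+\beta(\Omega_0\setminus A_0).$$

This difference is nonnegative, so $u$ is monotone. It is nonincreasing in $A_0$, so the 2-alternating inequality also holds when exactly one of the two sets contains $*$. Finally, $u(\varnothing)=0$, $u(\Omega)=1$, and

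$$u(S(f))=m(f)+U_0(f)=U(f),$$

$$u(S(f)^c)=m(1-f)+U_0(1)+V_0(f)=1-V(f).$$

Lemma 3 and (2) yield (ii) of Theorem 1. □

Theorem 2 also has consequences for bodies without a center.

**Corollary 1.** *Let $\mathscr M$ be a body.*

(a) *Some attainable body has the same functional $U$ if and only if $U$ satisfies (1) for nonnegative $f$ and $g$.*

(b) *Suppose that $m/c\le\mu\le m$ for all $\mu\in\mathscr M$, where $m$ is a finite measure and $c\ge1$. Then*

$$\mathscr M_c=\{\nu;\ \mu\le\nu\le c\mu\text{ for some }\mu\in\mathscr M\}$$

*is attainable if and only if the upper integral $H$ of $\mathscr M$ is submodular.*

**Proof.** Necessity in (a) follows from Theorem 1. For sufficiency, the set $\{\nu;\ 0\le\nu\le\mu\text{ for some }\mu\in\mathscr M\}$ is convex, closed, bounded and tight. It has center $0$ and upper integral $U(f^+)$, so Theorem 2 applies.

Similarly, $\mathscr M_c$ is a body. It has center $m$ because $\mu\le m\le c\mu$. Its upper integral is $H(cf^+-f^-)$, and the map $f\mapsto cf^+-f^-$ is a bijection that preserves maxima and minima. Apply Theorem 2 again. □

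We next turn to posterior probability measures. The *normalization* of a body with $V(1)>0$ is $\{\mu/\mu(1);\ \mu\in\mathscr M\}$, which is convex and weakly compact. We say that classes of probability measures converge if their upper expectations converge at every bounded continuous function. As usual, a posterior class uses only the priors with $P(L)>0$.

**Corollary 2.** *Let $\mathscr K$ be a nonempty, convex, weakly compact set of probability measures on $\Theta$ under which two disjoint open sets have positive lower probability. Then $\mathscr K$ is the limit of a net of marginal posterior classes arising from capacity classes if and only if it is the normalization of an attainable body with $V(1)>0$.*

*In that case the upper posterior expectations in the model of Theorem 1(iii) converge almost surely to those of $\mathscr K$ at rate $O(n^{-1/6})$, uniformly over $|f|\le1$.*

**Proof.** If $V(1)>0$, the upper expectation of $f$ under the normalized class is the unique root $c$ of $H(f-c)=0$. The left side decreases in $c$ at rate at least $V(1)$. The same holds for posterior functionals. Sufficiency and the rate therefore follow from Theorem 1(iii).

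For necessity, let $H_j$ be the posterior functionals of the net, and define $U_j,V_j$ from them as before. Let $E_j$ be the upper posterior expectations and let $E$ be the upper expectation of $\mathscr K$. Denote one of the two open sets by $G$. By (F1), the indicator of each open set has a continuous minorant with positive lower expectation under $\mathscr K$. Hence there is $\delta>0$ such that, eventually, every posterior gives probability at least $\delta$ to both $G$ and $G^c$.

Thus $H_j(\delta I_G-I_{G^c})\le0$, and likewise with $G$ and $G^c$ interchanged. By (2),

$$\delta\le\delta\{U_j(I_G)+U_j(I_{G^c})\}\le V_j(I_{G^c})+V_j(I_G)\le V_j(1).$$

Along a subnet, $H_j$ converges on bounded continuous functions to a monotone sublinear functional $H$. It satisfies $H(1)=1$, $-H(-1)\ge\delta$, and $H(f)\le E(f)$ for $f\ge0$. The last inequality, (F1) and the Daniell–Stone theorem show that every linear functional dominated by $H$ is a measure. By the Hahn–Banach and Banach–Alaoglu theorems, these measures form a body with upper integral $H$. This body is attainable by construction.

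The identity $H_j(f-E_j(f))=0$ passes to the limit for bounded continuous $f$. The normalization of the body thus has the same upper expectations as $\mathscr K$ on such functions, and so it equals $\mathscr K$. □

Two remarks complete the section. First, the Wasserman–Kadane formula holds for every attainable body. If $L(\theta)$ is a further bounded likelihood with $V(L)>0$, then (2) shows that the upper posterior probability of $A$ is

$$\frac{U(LI_A)}{U(LI_A)+V(LI_{A^c})}. \tag{9}$$

Second, for finite $\Theta$, criterion (ii) reduces to a sequence of finite linear systems. Assume (2) and $U(1)=1$. Let $\mathscr A_N$ be the field generated by the sets $\{\theta\}\times[(i-1)/N,i/N)$, $1\le i\le N$. The $N$th system asks for a monotone, 2-alternating function on $\mathscr A_N$ satisfying (3) for all $f$ with values in $\{0,1/N,\dots,1\}$. The body is attainable exactly when all these systems are solvable.

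Necessity follows by restricting $\overline P$ to $\mathscr A_N$. For sufficiency, extend the $N$th solution by assigning to $A$ the value of the smallest member of $\mathscr A_N$ containing $A$. The extension is a precapacity satisfying (3) within $1/N$. Lemma 3 applies to any pointwise cluster point of these extensions.

## 3. Examples

**Example 1. A submodular body that is not attainable.** Let $\Theta=\{1,2,3\}$. For $f\ge0$, put

$$U(f)=f_1+f_2+f_3-\min(f_1,f_2,f_3)+\max(4f_1,\ f_2/2,\ f_3),$$

$$V(f)=\min(f_1,f_3)+\min(f_2,f_3),$$

and define $H$ by (2). Weighted maxima and the negatives of minima satisfy (1), so $H$ is submodular. It is also monotone, positively homogeneous, piecewise linear, and convex on each orthant.

To prove convexity, it suffices to compare the one-sided derivatives in $f_i$ where $f_i=0$ and the other two coordinates are nonzero. There are three cases.

- If both are positive, the left derivative is $0$ and the right derivative is nonnegative.
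- If exactly one is positive, the left derivative is at most $1$ and the right derivative is at least $1$.
- If both are negative, the left derivatives for $i=1,2,3$ are $1,1,2$, and the right derivatives are $5,\frac32,2$.

Hence $H$ is the upper integral of a polytope $\mathscr M$ of nonnegative measures.

Suppose $\mathscr M$ is attainable. Multiply the upper and lower probabilities in Theorem 1(ii) by $U(1)$, and call the results $v$ and $v_*$. Then $v(S(f))=U(f)$ and $v_*(S(f))=V(f)$. The 2-alternating inequality for $A$ and $B^c$ reads

$$v(A)-v_*(B)\ge v(A\setminus B)-v_*(B\setminus A). \tag{10}$$

Consider the sets

$$F=\{1\}\times[0,\tfrac18),\qquad G=\{2\}\times[\tfrac12,1),\qquad J=\{3\}\times[0,\tfrac12).$$

Apply (10) with $A=S(\frac18,1,0)$ and $B=S(0,\frac12,1)$. This gives

$$v(F\cup G)\le U(\tfrac18,1,0)-V(0,\tfrac12,1)+V(0,0,1)=\tfrac{13}8-\tfrac12+0=\tfrac98.$$

Also $v(F\cup J)=U(\frac18,0,\frac12)=\frac98$ and $v(F)=\frac58$. Therefore

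$$v(F\cup G\cup J)\le v(F\cup G)+v(F\cup J)-v(F)\le\tfrac{13}8.$$

Now apply (10) with $A=F\cup G\cup J$ and $B=S(1,\frac12,\frac12)$. Here $A\setminus B=G$ and $v_*(B)=1$. Moreover $v_*(B\setminus A)\le V(1,1,0)=0$. By subadditivity, $v(G)\ge U(0,1,0)-U(0,\frac12,0)=\frac34$. Thus

$$v(F\cup G\cup J)\ge1+\tfrac34=\tfrac{14}8,$$

a contradiction. The assumption of a center cannot be dropped from Theorem 2.

The obstruction also occurs for classes of probability measures. Adjoin a point $0$, give it mass $1$ under every member of $\mathscr M$, and let $\mathscr K$ be the normalization of this submodular body. Both $\{0\}$ and $\{1,2,3\}$ have positive lower probability. If $\mathscr K$ were a limit of marginal posterior classes of capacities, Corollary 2 would make it the normalization of an attainable body, with functionals $H',U',V'$. Then $H'(f)=0$ whenever $f_0+H(f_1,f_2,f_3)=0$.

Write $e_i=I_{\{i\}}$ and scale the attainable body so that $V'(e_0)=1$. For $f\ge0$ vanishing at $0$, apply (2) to $f-U(f)e_0$ and to $V(f)e_0-f$. This gives $U'(f)=U(f)$ and $V'(f)=U'(e_0)V(f)$. Applying (2) to $e_1/5-e_2-e_3$ then gives $U'(e_0)=1$. So $U'=U$ and $V'=V$ on functions vanishing at $0$, and the preceding contradiction applies unchanged.

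**Example 2. Contamination in $L^p$.** Fix a probability measure $m$, a number $\varepsilon>0$, and $1<p\le\infty$. Let $q$ be the conjugate exponent and put

$$\mathscr M=\{(1+\phi)m;\ \phi\ge0,\ \|\phi\|_{L^p(m)}\le\varepsilon\}.$$

Perturbations measured in $L^p$ are studied by Gustafson (1996). This body has center $m$, and $H(f)=m(f)+\varepsilon\|f^+\|_q$. For $f,g\ge0$ we have $(f\vee g)^q+(f\wedge g)^q=f^q+g^q$. Concavity of $t^{1/q}$ therefore shows that $H$ is submodular, so $\mathscr M$ is attainable. Formula (9) becomes

$$\frac{m(LI_A)+\varepsilon\|LI_A\|_q}{m(L)+\varepsilon\|LI_A\|_q}.$$

At $q=1$ this is the bound of DeRobertis and Hartigan (1981). As $q\to\infty$ it takes the form of Huber's (1973) contamination bound, with an essential supremum. If $p=2$ and $m$ has full support on three points, the normalized class is not a polytope, whereas every m-closed class on a finite space is one.

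**Example 3. Divergence balls.** Let $\varphi\ge0$ be finite and convex on $[0,\infty)$, with $\varphi(1)=0$ and $\varphi(x)/x\to\infty$. For a probability measure $m$ and $\varepsilon>0$, the one-sided ball

$$\mathscr M=\Big\{\xi m;\ \xi\ge1,\ \int\varphi(\xi)\,dm\le\varepsilon\Big\}$$

is a body, since its densities form a closed, convex, uniformly integrable subset of $L^1(m)$. It has center $m$. Lagrange duality gives

$$H(f)=\inf_{t>0}\Big\{t\varepsilon+\int t\varphi^*(f/t)\,dm\Big\},\qquad\varphi^*(s)=\sup_{x\ge1}\{sx-\varphi(x)\}.$$

The right derivative of $t\varphi^*(s/t)$ in $s$ equals $1$ for $s<0$ and is nonincreasing in $t$ for $s\ge0$. The expression in braces is therefore jointly submodular in $(f,t)$. Taking the infimum over $t$ preserves submodularity (Topkis, 1978). Every such ball is thus attainable.

Two-sided balls can fail. Let $\Theta$ be finite with at least two points, let $m$ have full support, and let $\varepsilon$ be small. The body $\{\xi m;\ \|\xi-1\|_2\le\varepsilon\}$ has upper integral $m(f)+\varepsilon\|f\|_2$. This violates (2), so the body is not attainable.

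## 4. Discussion

Choquet (1953) considered both integrals with respect to 2-alternating capacities and abstract homogeneous functionals satisfying (1). Corollary 1(a) and Theorem 1 connect the two. Among upper integrals of bodies, restricted to nonnegative functions, the abstract functionals are exactly the uniform limits of Choquet integrals that have been weighted by a likelihood and marginalized. In the completely alternating case, the relation between homogeneous functionals and Choquet integrals is familiar from extreme value theory; see Molchanov and Strokorb (2016). The proofs above require no random set representation.

Encoding a function by its subgraph is a standard device. The extra point $*$ and inequality (10) come from the theory of generalized polymatroids (Frank and Tardos, 1988). Example 1 is similar in spirit to the result of Husić, Loho, Smith and Végh (2022) that some valuated matroids cannot be generated from ordinary matroids by the usual operations. The obstruction here survives approximation, and it involves $U$ and $V$ jointly, since the same $U$ does belong to an attainable body.

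Robust Bayesian inference for an unidentified parameter often leaves its conditional prior unrestricted, as in Giacomini and Kitagawa (2021). Theorem 1(iii) shows the much wider range of limiting behavior available under a joint capacity. The prior class there is built for one true value of the nuisance parameter. We have not determined which limits can occur at almost every true value under a single class. Nor have we found an explicit list of inequalities characterizing attainable bodies without a center. For those bodies the characterization is Theorem 1(ii), and Example 1 shows that any such list must go beyond (1).

## References

Buja, A. (1984). Simultaneously least favourable experiments. I: Upper standard functionals and sufficiency. *Z. Wahrsch. Verw. Gebiete* **65** 367–384.

Caprio, M., Sale, Y., Hüllermeier, E. and Lee, I. (2023). A novel Bayes' theorem for upper probabilities. arXiv:2307.06831.

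Choquet, G. (1953). Theory of capacities. *Ann. Inst. Fourier (Grenoble)* **5** 131–295.

Chrisman, L. (1995). Incremental conditioning of lower and upper probabilities. *Internat. J. Approx. Reason.* **13** 1–25.

Denneberg, D. (1994). *Non-Additive Measure and Integral*. Kluwer, Dordrecht.

DeRobertis, L. and Hartigan, J. A. (1981). Bayesian inference using intervals of measures. *Ann. Statist.* **9** 235–244.

Frank, A. and Tardos, É. (1988). Generalized polymatroids and submodular flows. *Math. Programming* **42** 489–563.

Fujishige, S., Makino, K., Takabatake, T. and Kashiwabara, K. (2004). Polybasic polyhedra: Structure of polyhedra with edge vectors of support size at most 2. *Discrete Math.* **280** 13–27.

Giacomini, R. and Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. *Econometrica* **89** 1519–1556.

Gustafson, P. (1996). Local sensitivity of posterior expectations. *Ann. Statist.* **24** 174–195.

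Huber, P. J. (1973). The use of Choquet capacities in statistics. *Bull. Inst. Internat. Statist.* **45** 181–191.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1** 251–263.

Husić, E., Loho, G., Smith, B. and Végh, L. A. (2022). On complete classes of valuated matroids. In *Proc. 2022 ACM–SIAM Symposium on Discrete Algorithms*. SIAM, Philadelphia.

Jaffray, J.-Y. (1992). Bayesian updating and belief functions. *IEEE Trans. Systems Man Cybernet.* **22** 1144–1152.

König, H. (2003). The (sub/super)additivity assertion of Choquet. *Studia Math.* **157** 171–197.

Marinacci, M. and Montrucchio, L. (2008). On concavity and supermodularity. *J. Math. Anal. Appl.* **344** 642–654.

Molchanov, I. and Strokorb, K. (2016). Max-stable random sup-measures with comonotonic tail dependence. *Stochastic Process. Appl.* **126** 2835–2859.

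Sundberg, C. and Wagner, C. (1992). Generalized finite differences and Bayesian conditioning of Choquet capacities. *Adv. in Appl. Math.* **13** 262–272.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

Wasserman, L. (1992). Invariance properties of density ratio priors. *Ann. Statist.* **20** 2177–2182.

Wasserman, L. A. and Kadane, J. B. (1990). Bayes' theorem for Choquet capacities. *Ann. Statist.* **18** 1328–1339.
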